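\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\lob}{lob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\dto}{\xrightarrow{\mathsf{d}}}
\newcommand{\pto}{\xrightarrow{\mathsf{P}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of consistency and asymptotic normality\\
for adjusted least squares in the two-line fitting model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabelled points of two unknown lines are measured with Gaussian errors of unknown variance. Shklyar (2016) estimates the lines by two projections of the adjusted least squares conic. He obtains their consistency and asymptotic normality by reduction to three earlier papers on conic fitting.

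We prove these results directly, under the same assumptions, in both the functional and the structural model. Consistency follows from evaluating one nonnegative quadratic form at four polynomials. Asymptotic normality follows from one exact linear equation. The only limit theorems used are the classical laws of large numbers and central limit theorems. The equivariance of the two projections is also verified.
\end{abstract}

\section{Introduction}

\subsection{Two-line fitting model}

Let $\ell_j\colon \eta=k_j\xi+h_j$, $j=1,2$, be two distinct lines. The $i$th true point $\zeta_i=(\xi_i,\eta_i)$ belongs to $\ell_{\nu(i)}$. Neither the point nor its label $\nu(i)$ is available. The data are
\[
z_i=\zeta_i+e_i,\qquad i=1,\dots,n,
\]
where the errors $e_i$ are independent $N(0,\sigma^2I)$ vectors and $\sigma^2>0$ is unknown. The aim is to estimate $\vartheta=(k_1,h_1,k_2,h_2)^\top$.

The model is \emph{functional} if the pairs $(\zeta_i,\nu(i))$ are deterministic. It is \emph{structural} if they form an i.i.d.\ sequence independent of the errors.

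\subsection{ALS2 estimator}

We identify a polynomial with the vector of its coefficients:
\[
f=Ax^2+2Bxy+Cy^2+2Dx+2Ey+F
\quad\longleftrightarrow\quad
(A,2B,C,2D,2E,F)^\top\in\R^6 .
\]
The true conic $\beta$ is a nonzero multiple of $(k_1x+h_1-y)(k_2x+h_2-y)$, so $\beta(\zeta_i)=0$ for all $i$.

Let $L=\partial_x^2+\partial_y^2$. On polynomials of degree at most four put
\[
T_v=e^{-vL/2}=I-\tfrac v2L+\tfrac{v^2}8L^2,\qquad v\in\R .
\]
Then $T_vT_w=T_{v+w}$, and Taylor's formula gives $\E p(\zeta+e_1)=T_{-\sigma^2}p(\zeta)$. Hence
\begin{equation}\label{unbiased}
\E\,(T_{\sigma^2}p)(\zeta+e_1)=p(\zeta),\qquad \zeta\in\R^2 .
\end{equation}
Define symmetric $6\times6$ matrices by
\[
f^\top\psi(z;v)\,g=T_v(fg)(z),\qquad
\Psi_n(v)=\frac1n\sum_{i=1}^n\psi(z_i;v).
\]
These are the matrices of \cite{S16}, except that our $\Psi_n$ is an average instead of a sum. The \emph{adjusted least squares estimator for unknown variance} (ALS2) is any measurable solution of
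\begin{equation}\label{als}
\lambda_{\min}\bigl(\Psi_n(\hat\sigma^2)\bigr)=0,\qquad
\Psi_n(\hat\sigma^2)\hat\beta=0,\qquad \hat\beta\ne0 .
\end{equation}
The first equation has exactly one root, which is nonnegative (Lemma~\ref{lem:identity}).

\subsection{Earlier work and method of proof}

\paragraph{Conic fitting.}
The ALS2 estimator is due to Kukush, Markovsky and Van Huffel \cite{KMV}. Its consistency was established in \cite{KMV,SKMV}, and its asymptotic normality and covariance estimation in \cite{SI,SII}. The description of $\psi$ by Gaussian deconvolution comes from \cite{SKMV}. Usevich and Markovsky \cite{UM} use this description for hypersurfaces of any degree and review Shklyar's results in that setting. General algebraic sets are treated in \cite{GMSS}, where the error covariance is assumed known.

\paragraph{Two lines.}
The main result of Shklyar \cite{S16} is the consistency and asymptotic normality of two estimators of $\vartheta$ derived from $\hat\beta$. It is stated there as Propositions 3--9, which are our Theorems~\ref{thm:cons} and~\ref{thm:an}. The proofs in \cite{S16} invoke Lemma~5, Theorem~17 and Proposition~25 of \cite{SKMV} and Theorem~1 of \cite{SI}. They also call for modified proofs of Theorem~2 of \cite{SI} and Theorem~3 of \cite{SII}. We know of no later proof. Our point of comparison is this chain of results as presented in \cite{S16}. We have not compared individual steps with the proofs inside \cite{KMV,SKMV,SI,SII}, and we use none of their results.

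\paragraph{The present proof.}
The assumptions for consistency allow $\Psi_n(\sigma^2)$ to diverge, so one cannot simply pass to the limit in \eqref{als}. We use instead the fact that $\Psi_n(\hat\sigma^2)$ is positive semidefinite. Testing it on the true conic, shifted by a constant, and on the two partial derivatives of that conic bounds $\hat\sigma^2$ from above. Testing it on $\hat\beta$ then gives the convergence of $\hat\beta$ and $\hat\sigma^2$ at once. Neither eigenvalue interlacing nor perturbation theory is needed.

Two ingredients are not new. Formula \eqref{square} below is the ALS criterion of \cite{KMV,SKMV} written out. Positivity of a deconvolved moment matrix at its first root also underlies Lindsay's variance estimator for normal mixtures \cite{L} and its analysis by Wu and Yang \cite{WY}.

For asymptotic normality we follow the usual sandwich calculation, but expand around a random multiple of $\beta$. The normalization of the conic then drops out, and what remains is an exact linear equation.

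\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, and $f_x,f_y$ are partial derivatives. A prime on $\psi$ or $\Psi_n$ denotes differentiation in $v$; the matrix $\psi''$ is constant. ``Eventually'' means ``almost surely, for all sufficiently large $n$.'' Sums over $i$ run from $1$ to $n$.

\subsection{Outline}

Section~\ref{sec:est} defines the two estimators and states the limit theorems. Section~\ref{sec:eq} states their equivariance. Appendix~\ref{app} contains all the proofs.

\section{Estimators}\label{sec:est}

\subsection{The ignore-$\widehat F$ estimator and consistency}

If $C\neq0$ and $B^2>AC$, then $f$ differs by a constant from exactly one product $C(k_1x+h_1-y)(k_2x+h_2-y)$ with $k_1<k_2$. The slopes are the roots of $Ck^2+2Bk+A=0$, and
\[
h_1=\frac{2(D+k_1E)}{C(k_2-k_1)},\qquad h_2=\frac{2(D+k_2E)}{C(k_1-k_2)} .
\]
As in \cite{S16}, the resulting vector $(k_1,h_1,k_2,h_2)^\top$ is denoted by $\lob(f)$. The map $\lob$ is smooth and is unchanged when $f$ is multiplied by a nonzero number. The \emph{ignore-$\widehat F$ estimator} is $\lob(\hat\beta)$.

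The assumptions for consistency are as follows.
\begin{itemize}
\item[(F)] The model is functional, $\sum_{n\ge1}\xi_n^6/n^2<\infty$, and
\[
\liminf_{n\to\infty}\lambda_{\min}\Bigl(\frac1n\sum_{i:\,\nu(i)=j}
\bigl(\xi_i^{a+b}\bigr)_{a,b=0}^2\Bigr)>0,\qquad j=1,2 .
\]
If $k_1=k_2$, then in addition $\sup_n n^{-1}\sum_i\xi_i^2<\infty$.
\item[(S)] The model is structural and $\E|\xi_1|^3<\infty$. The support of $\zeta_1$ is not a four-point set and is not contained in the union of a line and a point.
\end{itemize}

\begin{thm}[{\cite[Propositions 3--6]{S16}}]\label{thm:cons}
Under \textup{(F)} or \textup{(S)}, almost surely,
\[
\hat\sigma^2\to\sigma^2,\qquad
\min_{\pm}\biggl\|\frac{\hat\beta}{\|\hat\beta\|}\pm\frac{\beta}{\|\beta\|}\biggr\|\to0 .
\]
If $k_1<k_2$, then $\lob(\hat\beta)$ is eventually defined and converges to $\vartheta$ almost surely.
\end{thm}

\begin{remark}\label{rem:parallel}
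The extra assumption in (F) for $k_1=k_2$ can be dropped. The few additional lines needed for this follow the proof of Theorem~\ref{thm:cons}.
\end{remark}

\subsection{The updated estimator and asymptotic normality}

Now suppose that $k_1<k_2$ and that one of the following holds.
\begin{itemize}
\item[(F$'$)] The model is functional. For $j=1,2$ and $0\le a\le6$, the limits
$\mu_a^{(j)}=\lim n^{-1}\sum_{i:\,\nu(i)=j}\xi_i^a$
exist and are finite. Both matrices $(\mu^{(j)}_{a+b})_{a,b=0}^2$ are nonsingular.
\item[(S$'$)] Condition (S) holds and $\E\xi_1^6<\infty$.
\end{itemize}
The proof of Theorem~\ref{thm:an} shows that the definitions below make sense (those involving the data, with probability tending to one).

Let $\Psi_\infty$ and $\Psi'_\infty$ be the almost sure limits of $\Psi_n(\sigma^2)$ and $\Psi_n'(\sigma^2)$. Rescale $\beta$, and choose a multiple $\tilde\beta$ of $\hat\beta$, so that
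\begin{equation}\label{norm}
\beta^\top\Psi'_\infty\beta=-1,\qquad
\tilde\beta^\top\Psi_n'(\hat\sigma^2)\tilde\beta=-1,\qquad
\beta^\top\tilde\beta\ge0 .
\end{equation}
Introduce the scores
\begin{equation}\label{score}
s(z;f,v)=\begin{pmatrix}\psi(z;v)f\\ \frac12f^\top\psi'(z;v)f+\frac12\end{pmatrix},\qquad
s_i=s(z_i;\beta,\sigma^2),\qquad \hat s_i=s(z_i;\tilde\beta,\hat\sigma^2),
\end{equation}
and the matrices
\begin{align*}
\bA&=\begin{pmatrix}\Psi_\infty&\Psi'_\infty\beta\\
\beta^\top\Psi'_\infty&\frac12\beta^\top\psi''\beta\end{pmatrix},
&\bB&=\lim_{n\to\infty}\frac1n\sum_i\E s_is_i^\top,\\
\widehat\bA&=\begin{pmatrix}\Psi_n(\hat\sigma^2)&\Psi'_n(\hat\sigma^2)\tilde\beta\\
\tilde\beta^\top\Psi'_n(\hat\sigma^2)&\frac12\tilde\beta^\top\psi''\tilde\beta\end{pmatrix},
&\widehat\bB&=\frac1n\sum_i\hat s_i\hat s_i^\top .
\end{align*}
Let $\Sigma$ and $\widehat\Sigma$ be the upper left $6\times6$ blocks of $\bA^{-1}\bB\bA^{-1}$ and $\widehat\bA^{-1}\widehat\bB\widehat\bA^{-1}$.

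The determinant
\[
\Delta(f)=\begin{vmatrix}A&B&D\\B&C&E\\D&E&F\end{vmatrix}
\]
vanishes when $f$ is a product of two affine functions. Write $\Delta'(f)$ for its gradient, a row vector. The \emph{updated estimator} is $\lob(\tilde\beta_{\rm 1st})$, where
\begin{equation}\label{update}
\tilde\beta_{\rm 1st}=\tilde\beta-
\frac{\Delta(\tilde\beta)}{\Delta'(\tilde\beta)\widehat\Sigma\Delta'(\tilde\beta)^\top}\,
\widehat\Sigma\Delta'(\tilde\beta)^\top .
\end{equation}

\begin{thm}[{\cite[Propositions 7--9]{S16}}]\label{thm:an}
Assume $k_1<k_2$ and either \textup{(F$'$)} or \textup{(S$'$)}. Let $K$ be the Jacobian matrix of $\lob$ at $\beta$, and let $d=\Delta'(\beta)^\top$. Then $\widehat\Sigma\pto\Sigma$ and
\begin{align*}
\sqrt n\,\bigl(\lob(\hat\beta)-\vartheta\bigr)&\dto N\bigl(0,K\Sigma K^\top\bigr),\\
\sqrt n\,\bigl(\lob(\tilde\beta_{\rm 1st})-\vartheta\bigr)&\dto
N\Bigl(0,K\Bigl(\Sigma-\frac{\Sigma dd^\top\Sigma}{d^\top\Sigma d}\Bigr)K^\top\Bigr).
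\end{align*}
In particular, the updated estimator is consistent. Both limiting covariance matrices are nonsingular.
\end{thm}

\begin{remark}\label{rem:misprint}
In \cite{S16} the last coordinate of the score is printed as $\frac12f^\top\psi(z;v)f-\frac12$. This appears to be a misprint, since it is \eqref{score} that gives $\sum_i\hat s_i=0$. Theorem~\ref{thm:an} and its proof hold for either version, with the same limit laws.
\end{remark}

\section{Equivariance}\label{sec:eq}

Let $\gamma(z)=\kappa Uz+z_0$, where $U$ is orthogonal and $\kappa\ne0$. In this section the score is \eqref{score}.

\begin{prop}[{cf.\ \cite[Section 3.2]{S16}}]\label{prop:eq}
Replacing every $z_i$ by $\gamma(z_i)$ turns the solutions $(\hat\beta,\hat\sigma^2)$ of \eqref{als} into $(\hat\beta\circ\gamma^{-1},\kappa^2\hat\sigma^2)$. For solutions that correspond in this way, the pair of lines given by either estimator is replaced by its image under $\gamma$, provided that the estimator is defined for both samples.
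\end{prop}

The three competing estimators in \cite{S16}, for which no limit theorem is stated there, are not considered here.

\appendix
\section{Proofs}\label{app}

For $f\in\R^6$ put
\[
Q_v(f)=f^\top\Psi_n(v)f,\qquad G_v(f)=Q_v(f_x)+Q_v(f_y),\qquad
H(f)=f_{xx}^2+2f_{xy}^2+f_{yy}^2 .
\]
Note that $Q_v(1)=1$, that $Lf$ and $H(f)$ are constants, and that $H(\beta)>0$. The map $f\mapsto f+\frac t2Lf$ changes only the constant term and has inverse $f\mapsto f-\frac t2Lf$.

\begin{lem}\label{lem:identity}
For all real $v,t$ and all $f\in\R^6$,
\begin{equation}\label{identity}
Q_{v+t}\bigl(f+\tfrac t2Lf\bigr)=Q_v(f)-tG_v(f)+\tfrac{t^2}2H(f).
\end{equation}
The equation $\lambda_{\min}(\Psi_n(v))=0$ has exactly one root, and the root is nonnegative.
\end{lem}

\begin{proof}
We have $L(f^2)=2fLf+2(f_x^2+f_y^2)$ and $L^2(f^2)=2(Lf)^2+4H(f)$. Therefore
\begin{equation}\label{square}
T_t(f^2)=\bigl(f-\tfrac t2Lf\bigr)^2-t(f_x^2+f_y^2)+\tfrac{t^2}2H(f).
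\end{equation}
To get \eqref{identity}, replace $f$ by $f+\frac t2Lf$, apply $T_v$, and average over the sample.

A nonnegative root exists because $Q_0\ge0$, while $Q_v(x)=Q_0(x)-v<0$ for large $v$. If $v$ is a root and $t<0$, the three terms on the right of \eqref{identity} are nonnegative. For $f\neq0$ of degree $0$, $1$ or $2$, the first, second or third term, respectively, is positive. Thus $v+t$ is not a root.
\end{proof}

\begin{lem}\label{lem:lln}
Under \textup{(F)} or \textup{(S)}, every polynomial $p$ of degree at most four satisfies
\begin{equation}\label{lln}
\frac1n\sum_i\bigl((T_{\sigma^2}p)(z_i)-p(\zeta_i)\bigr)\to0\quad\text{a.s.}
\end{equation}
Moreover, there is $c>0$ such that eventually
\begin{equation}\label{gap}
\frac1n\sum_if(\zeta_i)^2\ge c\dist(f,\R\beta)^2\quad\text{for all }f\in\R^6 .
\end{equation}
\end{lem}

\begin{proof}
The $i$th summand in \eqref{lln} is a polynomial in $(\zeta_i,e_i)$. Its degree in $\zeta_i$ is at most three, since the quartic terms cancel, and it is centred by \eqref{unbiased}. Under (F) its variance is $O(1+\xi_i^6)$. Under (S) the summands are i.i.d.\ and integrable. In both cases Kolmogorov's strong law applies.

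Neither side of \eqref{gap} changes when a multiple of $\beta$ is added to $f$, so let $f\perp\beta$. Under (F), the left side is eventually at least a fixed positive multiple of the sum of the squared coefficients of the two polynomials $f(\xi,k_j\xi+h_j)$. This form is positive definite on $\beta^\perp$, because only multiples of $\beta$ vanish on both lines.

Under (S), the support has at least five points. Three of them lie on one line, say $\ell_1$, and at least two points of the support lie in $\ell_2\setminus\ell_1$. If $f$ vanishes on the support, it is therefore divisible by $k_1x+h_1-y$, and the affine quotient vanishes on $\ell_2$; that is, $f\in\R\beta$. So the form $\E[f(\zeta_1)^2/(1+\|\zeta_1\|^4)]$ is positive definite on $\beta^\perp$. Its sample version converges to it almost surely and does not exceed the left side of \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
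Write $Q=Q_{\sigma^2}$ and $G=G_{\sigma^2}$. By Lemma~\ref{lem:lln}, almost surely,
\begin{equation}\label{facts}
Q(\beta)\to0,\qquad Q(f)\ge c\dist(f,\R\beta)^2-o(1)\|f\|^2\quad\text{uniformly in }f .
\end{equation}
Fix such an outcome. Since $\beta$ has degree two, $Q$ is positive definite on affine functions for large $n$.

Put $t=\hat\sigma^2-\sigma^2$ and $t_+=\max(t,0)$. Write $\hat\beta=g+\frac t2Lg$, scaled so that $\|g\|=1$. By \eqref{identity}, the definition \eqref{als} says that
\begin{equation}\label{key}
Q(f)-tG(f)+\tfrac{t^2}2H(f)\ge0\quad\text{for all $f$, with equality for $f=g$.}
\end{equation}
Take $f=\beta_x$ and $f=\beta_y$ and add the results. This gives $tH(\beta)\le G(\beta)$. If $t>0$, the choice $f=\beta$ now gives $tG(\beta)\le Q(\beta)+\frac t2G(\beta)$. Hence
\begin{equation}\label{upper}
t_+^2H(\beta)\le t_+G(\beta)\le2|Q(\beta)|\to0 .
\end{equation}

Thus $t_+\to0$, and the seminorm $(t_+Q)^{1/2}$ on affine functions tends to zero at $1,\beta_x,\beta_y$. If $k_1\ne k_2$, these three functions form a basis. If $k_1=k_2$, the seminorm tends to zero on the basis $1,x,y$, because $Q(x)$ and $Q(y)$ are bounded by \eqref{lln} and the moment assumptions. In either case it tends to zero uniformly on bounded sets, so $t_+G(g)\to0$.

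Finally take $f=g$ in \eqref{key} and use \eqref{facts}:
\[
c\dist(g,\R\beta)^2+\tfrac{t^2}2H(g)\le t_+G(g)+o(1)\to0 .
\]
The first term shows that $g$ approaches $\{\pm\beta/\|\beta\|\}$. Then $H(g)$ has a positive limit, and the second term shows that $t\to0$. Consequently $\hat\beta-g\to0$. The last assertion of the theorem follows from the continuity and scale invariance of $\lob$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:parallel}]
The extra assumption was used only to get $t_+Q(x)\to0$ and $t_+Q(y)\to0$. For parallel lines, $T_{\sigma^2}(\beta^2)$ is a polynomial in $y-k_1x$. So $Q(\beta)$ is an average of independent centred variables with bounded variances. Kolmogorov's strong law with norming $n^{2/3}$ gives $Q(\beta)=o(n^{-1/3})$ a.s. Since $\liminf G(\beta)>0$ by \eqref{facts}, inequality \eqref{upper} yields $t_+=o(n^{-1/3})$. On the other hand, Jensen's inequality and Kronecker's lemma give $n^{-1}\sum_i\xi_i^2\le(n^{-1}\sum_i\xi_i^6)^{1/3}=o(n^{1/3})$. By \eqref{lln}, $Q(x)$ and $Q(y)$ are $o(n^{1/3})$ as well.
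\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
\emph{Step 1: the matrix $\bA$.}
Summation by parts shows that (F$'$) implies (F), so Lemma~\ref{lem:lln} and Theorem~\ref{thm:cons} apply. For $\deg p\le4$ let $\mu(p)=\lim n^{-1}\sum_ip(\zeta_i)$. Since $\partial_vT_v=-\frac12T_vL$, relation \eqref{lln} gives the limits
\[
f^\top\Psi_\infty g=\mu(fg),\qquad f^\top\Psi'_\infty g=-\tfrac12\mu\bigl(L(fg)\bigr).
\]
By \eqref{gap}, $\ker\Psi_\infty=\R\beta$ and $\beta^\top\Psi'_\infty\beta=-\mu(\beta_x^2+\beta_y^2)<0$. So the normalization \eqref{norm} is eventually possible. As $\psi''$ is constant, Theorem~\ref{thm:cons} gives $\tilde\beta\to\beta$ and $\widehat\bA\to\bA$ a.s.

The matrix $\bA$ is invertible. Indeed, let $\bA\binom fa=0$. Multiplying the first block row by $\beta^\top$ gives $a=0$. Then $f\in\R\beta$, and the last row gives $f=0$.

\smallskip
\emph{Step 2: the scores.}
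Let $V$ be the upper left $6\times6$ block of $\bB$. We claim that $V$ is positive definite and that
\begin{equation}\label{clt}
W_n:=\sqrt n\,\Psi_n(\sigma^2)\beta\dto N(0,V),\qquad \frac1n\sum_is_is_i^\top\pto\bB .
\end{equation}
The entries of $\psi(z_i;\sigma^2)\beta$ are summands of \eqref{lln} with $p$ divisible by $\beta$. So they are centred, and $s_i$ is a polynomial in $(\xi_i,e_i)$ of degree at most three in $\xi_i$, with coefficients depending only on $\nu(i)$. In particular, $\bB$ exists.

Under (S$'$), \eqref{clt} consists of the i.i.d.\ central limit theorem and law of large numbers. Under (F$'$), the averages of $m_i=1+\xi_i^6$ converge, so $\max_{i\le n}m_i=o(n)$ and
\[
\sum_i\E\|s_i\|^4\le\mathrm{const}\cdot\max_{i\le n}m_i\cdot\sum_im_i=o(n^2).
\]
Now Lyapunov's theorem and Chebyshev's inequality give \eqref{clt}.

For $f\ne0$, the polynomial $e\mapsto T_{\sigma^2}(f\beta)(\zeta+e)$ has the same highest-degree part as $f\beta$, whatever $\zeta$ is. All norms on polynomials of degree at most four are equivalent. Hence its mean square under $N(0,\sigma^2I)$ is bounded away from zero uniformly in $\zeta$, and $f^\top Vf>0$.

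\smallskip
\emph{Step 3: the linear equation.}
With $t=\hat\sigma^2-\sigma^2$, write
\[
\tilde\beta=\rho\beta+u,\qquad
\rho=-\beta^\top\Psi'_\infty\tilde\beta-\tfrac t2\beta^\top\psi''\beta\to1\quad\text{a.s.}
\]
Since $\Psi_n$ is quadratic in $v$, we have $\Psi_n(\hat\sigma^2)=\Psi_n(\sigma^2)+t\Psi_n'(\sigma^2+t/2)$. The equation $\Psi_n(\hat\sigma^2)\tilde\beta=0$ and the definition of $\rho$ therefore read
\[
\begin{pmatrix}\Psi_n(\hat\sigma^2)&\rho\,\Psi_n'(\sigma^2+t/2)\beta\\
\beta^\top\Psi'_\infty&\frac12\beta^\top\psi''\beta\end{pmatrix}
\begin{pmatrix}u\\t\end{pmatrix}
=-\frac{\rho}{\sqrt n}\begin{pmatrix}W_n\\0\end{pmatrix}.
\]
The matrix on the left tends to $\bA$. Thus $u$ and $t$ are $O_P(n^{-1/2})$, and $\sqrt n\,u\dto N(0,JVJ)$, where $J$ is the upper left $6\times6$ block of $\bA^{-1}$.

Since $\bA$ is symmetric and $\bA\binom\beta0=\binom0{-1}$, the last row of $\bA^{-1}$ is $(-\beta^\top,0)$. For nonzero $w\perp\beta$ we get $\binom{Jw}0=\bA^{-1}\binom w0\neq0$, whence
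\begin{equation}\label{positive}
w^\top\Sigma w=(Jw)^\top V(Jw)>0 .
\end{equation}
Consequently, for every fixed matrix $M$ with $M\beta=0$,
\begin{equation}\label{Mu}
\sqrt n\,Mu\dto N(0,M\Sigma M^\top),
\end{equation}
and the limit is nonsingular if the rows of $M$ are linearly independent.

\smallskip
\emph{Step 4: the covariance estimate.}
Compare both $\hat s_i$ and $s_i$ with $s(z_i;\rho\beta,\sigma^2)$. The score is a polynomial of degree at most four in $z$. Up to an additive constant, each of its coordinates is homogeneous in $f$. Hence, uniformly in $i\le n$,
\[
\|\hat s_i-s_i\|\le O_P(n^{-1/2})(1+\|z_i\|)^4+o_P(1)(1+\|s_i\|).
\]
Also
\[
\sum_i(1+\|z_i\|)^8\le\Bigl(\sum_i(1+\|z_i\|)^6\Bigr)^{4/3}=O_P(n^{4/3}).
\]
It follows that $n^{-1}\sum_i\|\hat s_i-s_i\|^2\pto0$. By \eqref{clt} and the Cauchy--Schwarz inequality, $\widehat\bB\pto\bB$. Thus $\widehat\Sigma\pto\Sigma$.

\smallskip
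\emph{Step 5: the lines.}
On nonzero multiples of $\beta$ we have $\lob=\vartheta$ and $\Delta=0$. So $K\beta=0$ and $d^\top\beta=0$, and expansion at $\rho\beta$ gives
\[
\lob(\hat\beta)=\lob(\tilde\beta)=\vartheta+Ku+o_P(n^{-1/2}),\qquad
\Delta(\tilde\beta)=d^\top u+o_P(n^{-1/2}).
\]
The last coordinate of $d$ is $AC-B^2\ne0$, so $d^\top\Sigma d>0$ by \eqref{positive}. Put $\Pi=I-\Sigma dd^\top/(d^\top\Sigma d)$. By \eqref{update} and Step~4, $\tilde\beta_{\rm 1st}=\rho\beta+\Pi u+o_P(n^{-1/2})$. Therefore
\[
\lob(\tilde\beta_{\rm 1st})=\vartheta+K\Pi u+o_P(n^{-1/2}).
\]
Since $\Pi\beta=\beta$ and $\Pi\Sigma\Pi^\top=\Sigma-\Sigma dd^\top\Sigma/(d^\top\Sigma d)$, the two limit laws are \eqref{Mu} with $M=K$ and $M=K\Pi$.

It remains to see that both matrices have rank four. Let $\Gamma$ be the Jacobian matrix of the map $\vartheta\mapsto C(k_1x+h_1-y)(k_2x+h_2-y)$, with $C$ fixed at its value in $\beta$. Composing this map with $\lob$ gives the identity, and composing it with $\Delta$ gives zero. Thus $d^\top\Gamma=0$ and $K\Pi\Gamma=K\Gamma=I$.
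\end{proof}

\begin{remark}
The argument in \cite{S16} passes through the asymptotic normality of $\sqrt n(\tilde\beta-\beta)$, stated in Proposition~2 there. In the functional model that intermediate statement needs a rate of convergence for the design moments. Indeed, \eqref{norm} and Step~3 give
\[
\rho^2\,\frac1n\sum_i\|\nabla\beta(\zeta_i)\|^2=1+O_P(n^{-1/2}).
\]
Take a periodic design on the lines $\eta=\pm\xi$ that satisfies (F$'$), and multiply its $i$th point by $1+i^{-1/4}$. Then (F$'$) still holds, but $\rho-1$ has exact order $n^{-1/4}$. This drift is along $\beta$, so it does not affect Theorem~\ref{thm:an}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Let $q(z;f,v)=\frac12\bigl(T_v(f^2)(z)+v\bigr)$. Its gradient in $(f,v)$ is the score \eqref{score}, and $\widehat\bA$ is the sample mean of its Hessian at $(\tilde\beta,\hat\sigma^2)$. Put $Rf=\pm\kappa\,f\circ\gamma^{-1}$. From $L(p\circ\gamma)=\kappa^2(Lp)\circ\gamma$ we obtain
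\[
q\bigl(\gamma(z);Rf,\kappa^2v\bigr)=\kappa^2q(z;f,v).
\]
This proves the assertion about \eqref{als}. Differentiation in $v$ shows that $\tilde\beta$ becomes $R\tilde\beta$, for a suitable choice of the sign.

With $S=\diag(R,\kappa^2)$, the chain rule shows that $\hat s_i$ becomes $\kappa^2S^{-\top}\hat s_i$ and $\widehat\bA$ becomes $\kappa^2S^{-\top}\widehat\bA S^{-1}$. Hence $\widehat\Sigma$ becomes $R\widehat\Sigma R^\top$. An affine substitution acts on the $3\times3$ matrix of a conic by congruence, so $\Delta\circ R$ is a nonzero constant multiple of $\Delta$. The constant cancels in \eqref{update}, and $\tilde\beta_{\rm 1st}$ becomes $R\tilde\beta_{\rm 1st}$. Finally, if $f$ minus a constant is the equation of two lines, then $Rf$ minus a constant is the equation of their images under $\gamma$.
\end{proof}

\end{document}
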